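# Estimating long memory in random-coefficient AR(1) panels of bounded mean length

Claude

*Autonomous unpublished manuscript*

**Abstract.** The memory of a panel of $N$ random-coefficient AR(1) series is governed by the tail index $\beta$ of the coefficient at the unit root. We ask how many observations are needed to estimate $\beta$ if one may decide, from the data, when to stop following each series. For $\beta>1$, a bounded average number per series gives the rate of the infeasible Goldie–Smith estimator based on the true coefficients. This holds with unknown individual means and scales, finite-variance innovations and common shocks. For independent Gaussian series we find the exact optimal efficiency at mean length $m$. It is the largest probability that a sequential unit root test of mean duration $m$ never rejects a random walk, and it is attained without knowledge of the coefficient distribution. It is positive if and only if $\beta>1$, and then tends to one at an explicit exponential rate in $m$.

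## 1 Introduction

A large panel typically contains individuals with very different degrees of persistence. The basic model for such data is the random-coefficient AR(1) (RCAR(1)) process
$$X_i(t)-\mu_i=a_i\,(X_i(t-1)-\mu_i)+\sigma_i\varepsilon_i(t),\qquad i=1,\dots,N,\tag{1}$$
with i.i.d. coefficients $a_i\in(0,1)$ and unknown $\mu_i\in\mathbb R$, $\sigma_i>0$. Put $x_i:=1-a_i$, and suppose that the density of $x_i$ behaves like a multiple of $x^{\beta-1}$ at the origin. The stationary solution with $\mu_i=0$, $\sigma_i=1$ has finite variance when $\beta>1$, and its autocovariance then decays like $t^{-(\beta-1)}$. Thus $\beta=2$ separates long from short memory; see Granger (1980), Zaffaroni (2004).

Inference on the law of $a_i$ from panel data goes back to Robinson (1978). It was continued by Beran et al. (2010), Leipus et al. (2017) and, for short panels with individual effects, Pesaran and Yang (2023). Morozov (2022) studied extreme quantiles of individual parameters observed with noise.

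The index $\beta$ itself was treated by Leipus, Philippe, Pilipauskaitė and Surgailis (2020), hereafter LPPS. If the $x_i$ were known, one could use the estimator of Goldie and Smith (1987),
$$\beta_N:=\frac{\sum_{i=1}^N\mathbf 1(x_i<\delta)}{\sum_{i=1}^N\mathbf 1(x_i<\delta)\ln(\delta/x_i)},\tag{2}$$
with a threshold $\delta\to0$. We call (2) the oracle estimator. LPPS replace the $a_i$ by sample autocorrelations of series of length $T$, and recover the limit law of (2) when $T$ is large enough. For $\beta\in(1,2)$, the conditions in their Remark 1 need $T\gg N^{4/(\beta+2)}$, hence more than $N^2$ observations in all.

In these works the lengths of the series are fixed in advance. Yet only about $N\delta^\beta$ individuals enter (2), and the others are followed for $T$ periods only to be discarded. The present paper asks what can be achieved when individuals may be dropped along the way. If individual $i$ is observed at $T_i$ consecutive dates, we measure the cost by the *mean length*
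$$m_N:=N^{-1}\,\mathbb E\sum_{i=1}^NT_i .$$

Theorem 1 shows that the oracle rate is attained with $m_N=O(1)$, and the oracle limit law with $m_N\to\infty$ arbitrarily slowly. Its assumptions on the innovations are weaker than those of LPPS. The main result, Theorem 4, concerns Gaussian panels. It identifies the best efficiency $e(m)$, relative to the oracle, at mean length $m$ as the value of an optimal stopping problem for a single series. This value does not depend on $\delta$, and by Proposition 3
$$1-e(m)=\exp\Big\{-\frac{m}{A}\,(1+o(1))\Big\}\quad(m\to\infty),\qquad A:=\mathbb E\,\frac{2}{\ln(2/(1+a_1))}.\tag{3}$$

The closest work on sequential allocation concerns bandits with infinitely many arms whose means have tail index $\beta$ at their endpoint. Carpentier and Valko (2015) found the rates for selecting a nearly best arm. Their rates change regime at $\beta=2$, or at $\beta=1$ when the variance vanishes at the endpoint, and our threshold $\beta=1$ is of the same nature. They estimate $\beta$ only as an auxiliary step, from a balanced sample. Wang et al. (2022) showed that elimination reduces the cost of estimating the endpoint and other functionals, with rates sharp up to lower-order factors. Our target is instead the limit law of a tail index estimator, with its optimal variance.

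Bounded mean length brings a particular difficulty. A fixed proportion of the most persistent series is dropped by mistake, and the resulting selection bias must be removed. For this we use the weights of Horvitz and Thompson (1952). The bias from estimating $x_i$ is removed by the randomized telescoping sums of McLeish (2011) and Rhee and Glynn (2015). The proof of (3) follows the classical theory of tests of power one; see Robbins and Siegmund (1974), Pollak (1978).

Section 2 presents the design, the estimator and a test for long memory. Section 3 contains the efficiency theory. All proofs are in Section 4.

Below, $C,c$ are positive constants that may vary between occurrences, and $\to_p$, $\to_d$ denote convergence in probability and in distribution. KL is the Kullback–Leibler divergence. A ratio with zero denominator is set to $0$.

## 2 Estimation of the tail parameter from sequentially observed series

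We use the following assumptions.

**(G)** The $x_i\in(0,1)$ are i.i.d. with law $G$. Near $0$, $G$ has a density $\kappa\beta x^{\beta-1}(1+O(x^\nu))$, where $\kappa,\nu>0$ and, unless stated otherwise, $\beta>1$.

**(M)** There are a filtration $(\mathcal F_t)_{t\ge0}$ and a constant $\lambda>0$ such that all $a_i,\mu_i,\sigma_i,X_i(0)$ are $\mathcal F_0$-measurable, each $\varepsilon_i(t)$ is $\mathcal F_t$-measurable, and
$$\mathbb E[\varepsilon_i(t)\mid\mathcal F_{t-1}]=0,\qquad \mathbb E[\varepsilon_i^2(t)\mid\mathcal F_{t-1}]\le1,\qquad \mathbb E[|\varepsilon_i(t)|\mid\mathcal F_{t-1}]\ge\lambda .$$

Assumption (G) is that of LPPS. Assumption (M) leaves the initial values and the contemporaneous dependence between individuals unrestricted. It covers the innovations $b_i\eta(t)+c_i\xi_i(t)$ of LPPS, made of independent common and idiosyncratic shocks. Indeed, take $\sigma_i^2=b_i^2+c_i^2$ and note that $\mathbb E|b\eta+c\xi|\ge\max\{b\,\mathbb E|\eta|,\,c\,\mathbb E|\xi|\}$.

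Throughout, $\delta=\delta_N$ satisfies
$$k:=N\delta^\beta\to\infty,\qquad k\delta^{2\nu}\to0.\tag{4}$$
Under (G) and (4), $\sqrt k(\beta_N-\beta)\to_d\mathcal N(0,\beta^2/\kappa)$; see Goldie and Smith (1987) or Theorem 1 of LPPS.

The design has two integer parameters $R\ge1$ and $M\ge2$. For integers $n,r\ge1$, define an estimate $\widehat x(n,r)$ of $x_i$ as follows. Observe the next $r$ blocks of $Rn+1$ values of $X_i$. In each block, regress $X_i(t-1)-X_i(t)$ on $X_i(t-1)$ and a constant by least squares. Take the median of the $r$ slopes and project it on $[0,1]$. This uses at most $2Rnr$ observations.

Individuals are observed one after another, so that only one value is recorded at each date. Put $\ell:=\lceil\log_2N\rceil$ and $J:=\lfloor\log_2(1/(2\delta))\rfloor$. All randomization below is independent of the panel.

*Step 1 (screening).* For $j=1,\dots,J$, compute $\widehat x(2^j,M+j)$. If it exceeds $2^{1-j}$, we say that stage $j$ raises an *alarm*, and the individual is dropped with probability $7/8$. Set $W_i:=0$ if individual $i$ is dropped, and $W_i:=8^{\text{number of alarms}}$ otherwise.

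*Step 2 (measurement).* If the individual was not dropped, draw $S\in\{0,\dots,\ell\}$ with $\mathbb P(S\ge s)=2^{-s}$, $0\le s\le\ell$. Compute $y_s:=\widehat x(2^s\lceil\ell^4/\delta\rceil,\ell^2)$ for $s=0,\dots,S$. For a function $f$ on $[0,1]$, put
$$\widehat f_i:=f(y_0)+\sum_{s=1}^S2^s\,(f(y_s)-f(y_{s-1})).\tag{5}$$
For a dropped individual put $\widehat f_i:=0$.

We apply (5) to Lipschitz versions of the two functions in (2),
$$\varphi(x):=\min\{1,\ \ell x/\delta,\ \ell(1-x/\delta)_+\},\qquad \psi(x):=\int_x^1\varphi(y)\,\frac{\mathrm dy}{y},$$
and define
$$\widehat\beta_N:=\frac{\sum_{i=1}^NW_i\widehat\varphi_i}{\sum_{i=1}^NW_i\widehat\psi_i}.\tag{6}$$

**Theorem 1.** *Assume (G), (M) and (4). There is $R_0=R_0(\lambda)$ such that, for all $R\ge R_0$ and $M\ge2$, possibly depending on $N$, and all large $N$,*
$$m_N\le CRM,\qquad \sqrt k\,(\widehat\beta_N-\beta_N)=Z_N+o_p(1),\qquad \mathbb EZ_N^2\le C2^{-M},$$
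*where $C$ depends only on $G$. In particular, fixed $R,M$ give $m_N=O(1)$ and $\widehat\beta_N-\beta=O_p(k^{-1/2})$. If $M\to\infty$, however slowly, then*
$$\sqrt k\,(\widehat\beta_N-\beta)\to_d\mathcal N(0,\beta^2/\kappa).$$

If $R\to\infty$ slowly as well, $\lambda$ need not be known. For independent series, asymptotically exact inference is available even with fixed $R$ and $M$.

**Corollary 2.** *In the setting of Theorem 1, suppose either that $M\to\infty$, or that the pairs $(a_i,X_i)$ are i.i.d. with $X_i$ stationary given $a_i$. Then*
$$\frac{\widehat\beta_N-\beta}{\widehat s_N}\to_d\mathcal N(0,1),\qquad \widehat s_N:=\frac{\big(\sum_iW_i^2(\widehat\varphi_i-\widehat\beta_N\widehat\psi_i)^2\big)^{1/2}}{\sum_iW_i\widehat\psi_i}=O_p(k^{-1/2}).$$

Let $z(\omega)$ be the standard normal $\omega$-quantile. By Corollary 2, rejecting $H_0:\beta\ge2$ when $(\widehat\beta_N-2)/\widehat s_N<z(\omega)$ gives a test of asymptotic level $\omega$, consistent against every $\beta\in(1,2)$.

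## 3 Optimal efficiency for the Gaussian RCAR(1) panel

We now assume:

**(N)** The $\mu_i,\sigma_i$ are unknown constants, the $\varepsilon_i(t)$ are i.i.d. $\mathcal N(0,1)$ and independent of the coefficients, and each $X_i$ is the stationary solution of (1).

Calendar dates are then immaterial, and we label the observations of each series $1,2,\dots$. Like the estimator of LPPS, all procedures in this section are invariant under individual changes of location and scale. That is, they see series $i$ only through
$$V_i(t):=\frac{X_i(t)-X_i(t-1)}{|X_i(2)-X_i(1)|},\qquad t\ge2 .$$
At each step, a *design* either reads the next value of a series of its choice or terminates. Its decisions may depend on all the invariant data collected so far and on independent randomization. Any interleaving of the individuals is allowed.

For one series, let $\mathcal H_n:=\sigma(V(2),\dots,V(n))$, trivial for $n\le1$. Let $Q_x$ be the law of $V$ given $1-a=x$, let $Q_0$ be its law for a Gaussian random walk, and put $Q:=\int Q_x\,G(\mathrm dx)$.

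A *rule* is a randomized $(\mathcal H_n)$-stopping time $\tau\in\{0,1,\dots,\infty\}$. It can be read as a sequential test that rejects the unit root when it stops. For $m>0$ define
$$e(m):=\sup\{Q_0(\tau=\infty):\ \mathbb E_Q\tau\le m\}.\tag{7}$$

**Proposition 3.** *Assume (N) and (G) with any $\beta>0$.*

*(i) If $\beta\le1$, then $e(m)=0$ for all $m$.*

*(ii) If $\beta>1$, then $0<e(m)<1$ for all $m>0$, and (3) holds.*

To define efficiency at threshold $\delta$ we use the usual local alternatives of tail index estimation (cf. Hall and Welsh (1984)). For $h\in\mathbb R$ and $\theta:=h/\sqrt k$, let $\mathrm dG_h:=(1+u)\,\mathrm dG$, where
$$u(x):=\Big(\frac{(x/\delta)^\theta}{\mathbb E[(x_1/\delta)^\theta\mid x_1<\delta]}-1\Big)\mathbf 1(x<\delta).\tag{8}$$
Thus $G_h$ has tail index $\beta+h/\sqrt k$ and agrees with $G$ on $[\delta,1)$. Let $\mathbb P_h$ be the law of the record produced by a design when the $x_i$ have law $G_h$. Mean lengths are computed under $G$.

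**Theorem 4.** *Assume (G), (N) and (4), and let $m>0$.*

*(i) Every sequence of designs with $\limsup m_N\le m$ satisfies*
$$\limsup_{N\to\infty}\mathrm{KL}(\mathbb P_0\|\mathbb P_h)\le e(m)\,\frac{\kappa h^2}{2\beta^2},\qquad h\in\mathbb R.\tag{9}$$
*Consequently, if an estimator based on these designs satisfies $\sqrt k(\widetilde\beta_N-\beta)\to_d\mathcal N(h,v)$ under $\mathbb P_h$ for $h=0$ and for some $h\ne0$, then*
$$v\ge\frac{\beta^2}{\kappa\,e(m)}.$$

*(ii) There are a design and an estimator $\beta_N^*$, depending only on $(N,\delta,m)$, such that $\limsup m_N\le m$ and, for every $h\in\mathbb R$,*
$$\sqrt k\,(\beta_N^*-\beta)\to_d\mathcal N\Big(h,\ \frac{\beta^2}{\kappa\,e(m)}\Big)\quad\text{under }\mathbb P_h .$$

The procedure in (ii) uses $R=M=\lceil\ln\ell\rceil$ and has three parts.

(a) For the first $N_0:=\lceil\sqrt N\rceil$ individuals, compute $\widehat x(\lceil N^{1/4}\rceil,\ell)$ and round it to a multiple $\check x_i$ of $1/N$. Put $\widehat Q:=N_0^{-1}\sum_{i\le N_0}Q_{\check x_i}$.

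(b) Choose a rule $\widehat\tau$ maximizing $Q_0(\tau>\ell)$ subject to $\mathbb E_{\widehat Q}(\tau\wedge\ell)\le m+1/\ell$. Put $p(x):=Q_x(\widehat\tau>\ell)$.

(c) Observe each remaining individual up to time $\widehat\tau\wedge\ell$. If $\widehat\tau\le\ell$, drop it and set $W_i:=0$. Otherwise continue with Steps 1 and 2. Define $\beta_N^*$ by (6), summing over $i>N_0$, with $\varphi/p$ and $\psi/p$ in place of $\varphi$ and $\psi$.

**Remark 1.** Since $e(m)<1$, full oracle efficiency requires $m_N\to\infty$. By (3), the exponential decay in Theorem 1 is also of the right order. The proof of (9) works for every $\beta>0$. So, within (G), bounded mean length permits positive efficiency exactly when the RCAR(1) process has finite variance.

**Remark 2.** Sequential stopping is essential. Suppose that the lengths $T_i$ are deterministic, though possibly unequal. Reveal $\mathbf 1(x_i<\delta)$, whose law does not depend on $h$. By (16) below, the laws $Q_x$, $x<\delta$, are within total variation distance $3T_i\delta$ of one another on $\mathcal H_{T_i}$. A Markov kernel with this property multiplies KL by at most $3T_i\delta$ (Del Moral et al. (2003)). Hence
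$$\mathrm{KL}(\mathbb P_0\|\mathbb P_h)\le3\delta m_N\cdot N\,\mathrm{KL}(G\|G_h),$$
and positive efficiency requires $m_N\ge c/\delta$, which grows like a power of $N$.

**Remark 3.** We have no closed form for $e(m)$ at fixed $m$, but $A$ is easy to evaluate: it lies within $0.12$ of $4\,\mathbb E(1-a_1)^{-1}-1$. For $a_1^2\sim\mathrm{Beta}(1.5,2)$, one of the models simulated by LPPS, $A\approx16.5$. For large $m$, the loss $1-e(m)$ then halves, on average, with every $11.4$ further observations per series.

## 4 Proofs

*Notation.* We enlarge $\mathcal F_t$ by the randomization used up to date $t$, which preserves (M). Every block of observations begins after a finite stopping time, and (M) also holds for the innovations following such a time. "The past" means the $\sigma$-field at that time; it includes all the $x_i$. By (4), $N^{-1}\le\delta\le N^{-c}$ for large $N$.

The proof of Theorem 1 rests on two propositions.

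**Proposition 5.** *Assume (M), and let $x=1-a\in[0,1)$. There is $R_0(\lambda)$ such that, for $R\ge R_0$ and $n,r\ge1$,*
$$\mathbb P\big(|\widehat x(n,r)-x|>\max\{1/n,\sqrt{x/n}\}\ \big|\ \text{the past}\big)\le2^{-r}.$$

*Proof.* Consider first one block $X_0,\dots,X_n$, and work conditionally on the history up to $X_0$. By invariance take $\mu=0$, $\sigma=1$. Put
$$X:=(X_0,\dots,X_{n-1}),\qquad \varepsilon:=(\varepsilon_1,\dots,\varepsilon_n),\qquad v:=n\min\{n,1/x\},$$
and let $P$ be the centring projection in $\mathbb R^n$. The slope differs from $x$ by $-\langle PX,\varepsilon\rangle/\|PX\|^2$.

*The numerator.* Write $X_t=a^tX_0+Z_t$, so that $PX=d+PZ$ with $d$ nonrandom and $\mathbb E\|Z\|^2\le v$. With $\bar Z$ the average of the coordinates of $Z$,
$$\langle PX,\varepsilon\rangle=\langle d,\varepsilon\rangle+\sum_{t=1}^nZ_{t-1}\varepsilon_t-\bar Z\sum_{t=1}^n\varepsilon_t .$$
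Orthogonality of martingale differences and the Cauchy–Schwarz inequality give $\mathbb E|\langle PX,\varepsilon\rangle|\le\|d\|+2\sqrt v$. Also $\|d\|\le\|PX\|+\|Z\|$, and $\mathbb P(\|Z\|>8\sqrt v)\le1/64$. Hence, with probability at least $31/32$,
$$|\langle PX,\varepsilon\rangle|\le64\,(\|PX\|+10\sqrt v).\tag{10}$$

*The denominator.* Let $n\ge B\ge4$ and $\Delta:=\lceil v/(nB)\rceil$. Then $\Delta\le2n/B$ and $a^{\Delta-1}\ge1/2$. We have
$$Y_t:=X_{t+\Delta}-X_t=b_t+\sum_{j=1}^\Delta a^{\Delta-j}\varepsilon_{t+j},\qquad b_t:=(a^\Delta-1)X_t .$$
Given $\mathcal F_t$, this is the final value of a martingale started at $b_t$. Its square function is at least $\max\{|b_t|,(2\sqrt\Delta)^{-1}\sum_j|\varepsilon_{t+j}|\}$. Burkholder's inequality, Jensen's inequality and (M) yield
$$\mathbb E[|Y_t|^{3/2}\mid\mathcal F_t]\ge c\,(b_t^2+\Delta)^{3/4},\qquad \mathbb E[Y_t^2\mid\mathcal F_t]\le b_t^2+\Delta .$$
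By Hölder's inequality there is $c_1=c_1(\lambda)>0$ such that $I_t:=\mathbf 1(Y_t^2\ge c_1\Delta)$ satisfies $\mathbb E[I_t\mid\mathcal F_t]\ge c_1$.

The variables $I_t-\mathbb E[I_t\mid\mathcal F_t]$ are uncorrelated at lags $\ge\Delta$. Sum over the at least $n/2$ indices $0\le t<n-\Delta$. Chebyshev's inequality gives
$$\mathbb P\Big(\sum_tI_t<c_1n/4\Big)\le\frac{2\Delta n}{(c_1n/4)^2}\le\frac{64}{c_1^2B}\le\frac1{32}$$
for a suitable $B=B(\lambda)$. Outside this event,
$$4\|PX\|^2\ge\sum_tY_t^2\ge c_1^2v/(4B).$$

Together with (10), this bounds the error of the slope by $C/\sqrt v=C\max\{1/n,\sqrt{x/n}\}$ with probability at least $15/16$.

Now replace $n$ by $Rn$, with $R\ge\max\{B,C^2\}$. Each block has error at most $\max\{1/n,\sqrt{x/n}\}$ with conditional probability at least $15/16$. The median can fail only if at least $r/2$ blocks fail, which has probability at most $2^r16^{-r/2}=2^{-r}$. ∎

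**Proposition 6.** *Assume (G), (M), (4), $R\ge R_0$ and $M\ge2$, and fix $q\in(1,2]$. Let $f$ vanish on $[\delta,1]$ and have Lipschitz constant at most $C\ell/\delta$. Put $D_i:=W_i(\widehat f_i-f(x_i))$, and let $\mathbb E'$ be expectation given the past at the start of Step 1 for individual $i$. For large $N$,*
$$\mathbb E'T_i\le CRMx_i^{-q},\qquad \mathbb E'W_i=1,\tag{11}$$
$$\mathbb E'W_i^2\le1+C2^{-M},\qquad \mathbb E'W_i^3\le C\qquad\text{if }x_i\le2\delta,\tag{12}$$
$$|\mathbb E'D_i|\le\frac{C}{\ell\sqrt N}\mathbf 1(x_i\le2\delta)+N^{-2},\qquad \mathbb E'D_i^2\le\frac C\ell\mathbf 1(x_i\le2\delta)+N^{-2}.\tag{13}$$
*Consequently,*
$$\sum_iD_i=o_p(\sqrt k),\qquad \sum_iD_i^2=o_p(k).\tag{14}$$

*Proof.* Write $x=x_i$. By Proposition 5, stage $j$ raises an alarm with conditional probability at most $2^{-M-j}$ if $2^jx\le1$. If $2^jx\ge8$, it does so with conditional probability at least $1-2^{-M-j}\ge7/8$, and the individual survives the stage with conditional probability at most $1/4$.

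Hence stage $j$ is reached with probability at most $\min\{1,C(2^jx)^{-2}\}$, and Step 2 with probability at most $C(\delta/x)^q$. Once reached, Step 2 has expected length at most $CR\ell^7/\delta$. Therefore
$$\mathbb E'T_i\le CR\,\frac{M+\ln(1/x)}{x}+CR\,\ell^7\delta^{q-1}x^{-q}\le CRMx^{-q}.$$

Each stage multiplies the weight by a factor of conditional mean one, so $\mathbb E'W_i=1$. For $\gamma=2,3$, the conditional $\gamma$th moment of this factor is $1+(8^{\gamma-1}-1)\mathbb P(\text{alarm}\mid\text{the past})$. If $x\le2\delta$, then $2^jx\le1$ for all $j\le J$, so $\mathbb E'W_i^\gamma\le\exp(8^{\gamma-1}2^{-M})$. This proves (12). For every $x$ we have $\mathbb E'W_i^2\le8^J\le N^3$.

Now condition on the past at the start of Step 2. Define $y_s$ for all $s\le\ell$ from the continuation of the series, whether observed or not. These variables are independent of $S$, so averaging (5) over $S$ gives $f(y_\ell)$. Let $\mathcal B$ be the event that every $y_s$ meets the error bound in Proposition 5.

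If $x>2\delta$, then on $\mathcal B$ all $y_s$ exceed $\delta$, and $\widehat f_i=f(x)=0$.

If $x\le2\delta$, then on $\mathcal B$ we have $|f(y_s)-f(x)|\le C\ell^{-1}2^{-s/2}$. Hence
$$|f(y_\ell)-f(x)|\le\frac C{\ell\sqrt N},\qquad |\widehat f_i-f(x)|^2\le C\ell^{-2}2^S,$$
where $\mathbb E2^S\le\ell+1$.

The complement of $\mathcal B$ has probability at most $(\ell+1)2^{-\ell^2}$, which decays faster than any power of $N$. Moreover, $|\widehat f_i-f(x)|\le CN^2$ always. Combining these bounds with the moments of $W_i$ gives (13).

Finally, $N\mathbb P(x_1\le2\delta)\le Ck$. By (13), $\mathbb E\sum_i|\mathbb E'D_i|=o(\sqrt k)$ and $\mathbb E\sum_iD_i^2=o(k)$. Since the individuals are observed in succession, the $D_i-\mathbb E'D_i$ are martingale differences, and (14) follows. ∎

*Proof of Theorem 1.* The bound on $m_N$ follows from (11) with $q<\beta$.

Put $\chi:=\varphi-\beta\psi$. Let $\varphi_0(x):=\mathbf 1(x<\delta)$, $\psi_0(x):=(\ln(\delta/x))_+$ and $\chi_0:=\varphi_0-\beta\psi_0$. By Fubini's theorem, both $\chi$ and $\chi_0$ integrate to zero against $x^{\beta-1}\mathrm dx$. Also $0\le\varphi\le\varphi_0$ and $0\le\psi\le\psi_0$, and both differences tend to zero pointwise as functions of $x/\delta$. Thus (G), (4) and dominated convergence give
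$$\begin{gathered}N\mathbb E\chi(x_1)=O(k\delta^\nu)=o(\sqrt k),\qquad N\mathbb E\chi^2(x_1)\sim\kappa k,\\ N\mathbb E\psi(x_1)\sim\kappa k/\beta,\qquad N\mathbb E\big(|\chi(x_1)|^3+\psi^2(x_1)\big)=O(k).\end{gathered}\tag{15}$$
The same relations hold for $\chi_0,\psi_0$, and $N\mathbb E(\chi-\chi_0)^2(x_1)=o(k)$. Hence
$$\sqrt k\,(\beta_N-\beta)=\frac{\beta}{\kappa\sqrt k}\sum_i\chi(x_i)+o_p(1).$$

For $f=\chi,\psi$, the terms $(W_i-1)f(x_i)$ are martingale differences. By (12) and (15), their sum has second moment at most $C2^{-M}k$. With (14) this gives $k^{-1}\sum_iW_i\widehat\psi_i\to_p\kappa/\beta$. Since (5) is linear in $f$,
$$\sqrt k\,(\widehat\beta_N-\beta)=\sqrt k\,\frac{\sum_iW_i\widehat\chi_i}{\sum_iW_i\widehat\psi_i}=\frac{\beta}{\kappa\sqrt k}\sum_iW_i\chi(x_i)+o_p(1).$$
The theorem follows with $Z_N:=\beta\kappa^{-1}k^{-1/2}\sum_i(W_i-1)\chi(x_i)$. ∎

*Proof of Corollary 2.* We have $\widehat\beta_N\to_p\beta$ and $\sum_iW_i^2(\chi^2+\psi^2)(x_i)=O_p(k)$. By (14), the sum under the square root in $\widehat s_N$ is therefore $\sum_iW_i^2\chi^2(x_i)+o_p(k)$.

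If $M\to\infty$, then $\sum_i(W_i-1)^2\chi^2(x_i)=o_p(k)$. Hence $k\widehat s_N^2\to_p\beta^2/\kappa$, and Theorem 1 applies.

In the second case the variables $\xi_i:=W_i\chi(x_i)$ are i.i.d., because the starting date of series $i$ is independent of that series. By (11), (12) and (15),
$$N\mathbb E\xi_1=o(\sqrt k),\qquad ck\le N\mathbb E\xi_1^2\le Ck,\qquad N\mathbb E|\xi_1|^3\le Ck .$$
Lyapunov's condition holds. It gives both $\sum_i\xi_i/(N\mathbb E\xi_1^2)^{1/2}\to_d\mathcal N(0,1)$ and $\sum_i\xi_i^2/(N\mathbb E\xi_1^2)\to_p1$. ∎

For the Gaussian results we need two more propositions. Let $d_n$ be the total variation distance on $\mathcal H_n$, let $\Lambda_n(x)$ be the density of $Q_x$ with respect to $Q_0$ on $\mathcal H_n$, and put
$$I(x):=\tfrac12\ln\frac{2}{2-x},\qquad\text{so that } A=\mathbb E\,\frac1{I(x_1)} .$$

**Proposition 7.** *For $x,y\in[0,1]$,*
$$d_n(Q_x,Q_0)\le\tfrac32nx,\qquad d_n(Q_x,Q_y)\le Cn^4|x-y|.\tag{16}$$
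*For each $n$ there is $C_n$ such that $C_n^{-1}\le\Lambda_n(x)\le C_n$ for all $x$. For $x,y\in(0,1)$, $Q_x$-almost surely,*
$$\frac1n\ln\Lambda_n(y)\to I(x)-\frac12\ln\Big(1+\frac{(x-y)^2}{x(2-x)}\Big).\tag{17}$$

*Proof.* Take $\mu=0$, $\sigma=1$ and $n\ge2$. The vector $U$ of the first $n-1$ differences of $X$ is $\mathcal N(0,\Sigma_x)$, where
$$(\Sigma_x)_{ss}=\frac2{2-x},\qquad(\Sigma_x)_{st}=-\frac{x(1-x)^{|s-t|-1}}{2-x}\quad(s\ne t).$$
In particular $\Sigma_0=\mathrm{Id}$.

By Theorem 1.1 of Devroye et al. (2018), the total variation distance between $\mathcal N(0,\Sigma)$ and $\mathcal N(0,\Sigma')$ is at most $\frac32\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-\mathrm{Id}\|_F$, where $\|\cdot\|_F$ is the Frobenius norm. Here $\|\Sigma_x-\mathrm{Id}\|_F\le nx$ and $\|\Sigma_x-\Sigma_y\|_F\le Cn^2|x-y|$. For $x>0$ the covariance matrix of $X(1),\dots,X(n)$ is at least $\mathrm{Id}/4$. The smallest singular value of the differencing matrix is $2\sin(\pi/2n)\ge2/n$. So $\Sigma_x\ge n^{-2}\mathrm{Id}$, and (16) follows.

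The $\sigma$-field $\mathcal H_n$ is generated by $U/\|U\|$. Integrating out the radius gives
$$\Lambda_n(y)=(\det\Sigma_y)^{-1/2}\big(U^\top\Sigma_y^{-1}U/\|U\|^2\big)^{-(n-1)/2}.$$
The two-sided bound follows by compactness.

Put $b=1-y$. Integrating the stationary AR(1) density over translations gives $\det\Sigma_y=1+(n-1)y/(2-y)$ and
$$U^\top\Sigma_y^{-1}U=\min_z\Big\{(1-b^2)(X(1)-z)^2+\sum_{t=2}^n(X(t)-bX(t-1)-yz)^2\Big\}.$$
Under $Q_x$, the ergodic theorem shows that the minimizer tends to $0$ and that the minimum divided by $n$ tends to $1+(x-y)^2/(x(2-x))$. It also gives $\|U\|^2/n\to2/(2-x)$. This proves (17). ∎

The next argument is the weak compactness of randomized stopping times, due to Baxter and Chacon (1977).

**Proposition 8.** *The supremum in (7) is attained. If $L_j\to\infty$ and the rules $\tau_j$ satisfy $\limsup_j\mathbb E_Q(\tau_j\wedge L_j)\le m$, then $\limsup_jQ_0(\tau_j>L_j)\le e(m)$.*

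*Proof.* A rule is specified by the variables $\pi_n:=\mathbb P(\tau>n\mid V)$, $n\ge0$. These form an arbitrary nonincreasing $(\mathcal H_n)$-adapted sequence in $[0,1]$.

Pass to a subsequence along which $Q_0(\tau_j>L_j)$ tends to its upper limit $\rho$ and, for each $n$, $\pi_n^{(j)}$ converges weakly in $L^2(\mathcal H_n,Q_0)$. The limits define a rule $\tau$. Since $\mathrm dQ/\mathrm dQ_0$ is bounded on $\mathcal H_n$,
$$\mathbb E_Q(\tau\wedge n)=\lim_j\mathbb E_Q(\tau_j\wedge n)\le m,\qquad Q_0(\tau>n)=\lim_jQ_0(\tau_j>n)\ge\rho .$$
Letting $n\to\infty$ gives $\mathbb E_Q\tau\le m$ and $\rho\le Q_0(\tau=\infty)\le e(m)$. Applied to a maximizing sequence in (7), this also proves attainment. ∎

*Proof of Proposition 3.* (i) Let $\rho:=Q_0(\tau=\infty)>0$. By (16), $Q_x(\tau>n)\ge\rho/2$ for $0\le n\le\rho/(3x)$. Hence $\mathbb E_Q\tau\ge(\rho^2/6)\,\mathbb Ex_1^{-1}$, which is infinite for $\beta\le1$.

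(ii) If $Q_0(\tau=\infty)=1$, then $Q(\tau\le n)=0$ for all $n$, so $\mathbb E_Q\tau=\infty$. As the supremum in (7) is attained, $e(m)<1$.

Let $\tau_M$ be the rule that runs the stages $j=1,2,\dots$ of Step 1, with a fixed $R\ge R_0(\sqrt{2/\pi})$, and stops at the first alarm. By Proposition 5, $Q_0(\tau_M<\infty)\le2^{-M}$. Stage $j$ ends by time $4R(M+j)2^j$. Under $Q_x$, each stage with $2^jx\ge8$ passes without alarm with conditional probability at most $1/8$. So, for $1<q<\min\{2,\beta\}$,
$$\mathbb E_{Q_x}\tau_M^q\le C\,(M+\ln(1/x))^qx^{-q},\qquad \sup_{M\ge2}\mathbb E_Q(\tau_M/M)^q<\infty.\tag{18}$$
Using $\tau_2$ with a small probability, and $\tau=0$ otherwise, shows that $e(m)>0$.

For (3), put $t(\alpha):=\inf\{\mathbb E_Q\tau:Q_0(\tau<\infty)\le\alpha\}$ and $b:=\ln(1/\alpha)$. We claim that
$$t(\alpha)\sim Ab,\qquad\alpha\to0.\tag{19}$$

Let $Q_0(\tau<\infty)\le\alpha$. Fix $x$ and $\eta\in(0,1/2)$, and put $n:=\lfloor(1-2\eta)b/I(x)\rfloor$. By a change of measure and (17),
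$$Q_x(\tau\le n)\le\alpha\exp\{(1-\eta)b\}+Q_x\big(\ln\Lambda_n(x)>(1-\eta)b\big)\to0,$$
uniformly over such rules. Integrating over $x$, Fatou's lemma gives $\liminf t(\alpha)/b\ge A$.

Conversely, enumerate the rationals in $(0,1)$ as $z_1,z_2,\dots$. Let $\tau'$ be the first $n$ with $\sum_j2^{-j}\Lambda_n(z_j)\ge2/\alpha$. This sum is a nonnegative $Q_0$-martingale of mean one, so $Q_0(\tau'<\infty)\le\alpha/2$. By (17), $\limsup\tau'/b\le1/I(x)$ holds $Q_x$-a.s.

The rule $\tau:=\tau'\wedge\tau_M$ with $M=\lceil\log_2(2/\alpha)\rceil$ satisfies $Q_0(\tau<\infty)\le\alpha$. By (18), the variables $\tau/b$ are uniformly integrable under $Q$. Hence $\limsup\mathbb E_Q\tau/b\le A$, which proves (19).

Finally, $t(\alpha)<m$ implies $1-e(m)\le\alpha$, and $t(\alpha)>m$ implies $1-e(m)\ge\alpha$. Taking $b=(1\mp\eta)m/A$ and letting $\eta\to0$ gives (3). ∎

*Proof of Theorem 4(i).* Expectations in this proof are taken under $G$. Let $\Phi(z):=z-\ln(1+z)$, a nonnegative convex function.

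Given $x_1<\delta$, the variable $w:=\ln(x_1/\delta)$ has variance tending to $\beta^{-2}$, and its exponential moments near zero are uniformly bounded. Therefore, with $u$ as in (8),
$$N\mathbb E\Phi(u(x_1))=N\mathbb P(x_1<\delta)\big(\ln\mathbb E[\exp(\theta w)\mid x_1<\delta]-\theta\,\mathbb E[w\mid x_1<\delta]\big)\to\frac{\kappa h^2}{2\beta^2},\tag{20}$$
and $\mathbb E|u(x_1)|=O(\delta^\beta k^{-1/2})$.

Let $\mathcal H_{i,n}$ be the $\sigma$-field $\mathcal H_n$ of series $i$, and put $u_{i,n}:=\mathbb E[u(x_i)\mid\mathcal H_{i,n}]$. The event $\{T_1=n_1,\dots,T_N=n_N\}$ is determined by the randomization and the $\mathcal H_{i,n_i}$. Hence
$$\frac{\mathrm d\mathbb P_h}{\mathrm d\mathbb P_0}=\prod_i(1+u_{i,T_i}).$$
Given the other series and the randomization, $T_i$ is a stopping time for $(\mathcal H_{i,n})$. So $T_i$ is a rule, and optional stopping gives $\mathbb Eu_{i,T_i}=0$. It follows that
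$$\mathrm{KL}(\mathbb P_0\|\mathbb P_h)=\sum_i\mathbb E\Phi(u_{i,T_i}).$$

Fix an integer $L$. On $\{T_i>L\}$ use the conditional Jensen inequality. On $\{T_i\le L\}$ use that $\Phi(u_{i,n})$ is a nonnegative submartingale. This gives
$$\mathbb E\Phi(u_{i,T_i})\le\mathbb E[\Phi(u(x_i))\mathbf 1(T_i>L)]+\mathbb E\Phi(u_{i,L}).\tag{21}$$
By Bayes' formula and Proposition 7, $|u_{i,L}|\le C_L^2\,\mathbb E|u(x_1)|$. So the last terms in (21) sum to $O(N\delta^{2\beta}/k)=O(\delta^\beta)$, which tends to zero.

Let $\bar\tau_N$ be the rule that follows one of the rules $T_1,\dots,T_N$, chosen uniformly at random. Then $\mathbb E_Q\bar\tau_N=m_N$. By (16), the first terms on the right of (21) sum to
$$N\int_0^\delta\Phi(u(x))\,Q_x(\bar\tau_N>L)\,G(\mathrm dx)\le N\mathbb E\Phi(u(x_1))\,\big(Q_0(\bar\tau_N>L)+2L\delta\big).$$
With (20), for every $L$,
$$\limsup_N\mathrm{KL}(\mathbb P_0\|\mathbb P_h)\le\frac{\kappa h^2}{2\beta^2}\,\limsup_NQ_0(\bar\tau_N>L).$$
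Choose $N_L\to\infty$ such that $Q_0(\bar\tau_{N_L}>L)$ is within $1/L$ of the last upper limit. Proposition 8 then yields (9).

The divergence does not increase under measurable maps, and it is jointly lower semicontinuous under weak convergence. So
$$\frac{h^2}{2v}=\mathrm{KL}\big(\mathcal N(0,v)\,\|\,\mathcal N(h,v)\big)\le e(m)\frac{\kappa h^2}{2\beta^2},$$
which is the bound on $v$. ∎

*Proof of Theorem 4(ii).* Fix $h$ and let the $x_i$ have law $G_h$. As before, $Q$ and $e(m)$ refer to $G$.

The maximum in (b) exists by the weak compactness used in Proposition 8. It is positive, so $p(x)>0$ for all $x$. Since $\widehat Q$ takes finitely many values, $\widehat\tau$ can be chosen measurably.

*The pilot sample.* Part (a) uses $O(R\ell N^{3/4})=o(N)$ observations. Consider the $L^1$-Wasserstein distance between $G$ and the empirical law of the $\check x_i$. By Proposition 5, its expectation is at most $C(N^{-1/8}+N_0^{-1/2}+\delta)$. By (16) and Markov's inequality, the event
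$$\Omega_N:=\{d_\ell(\widehat Q,Q)\le\ell^{-2}\}$$
has probability $1-O(N^{-c})$.

On $\Omega_N$, an optimal rule in (7) is feasible in (b), so $p(0)\ge e(m)$. Also $\mathbb E_Q(\widehat\tau\wedge\ell)\le m+2/\ell$. Proposition 8 and (16) now give, uniformly on $\Omega_N$,
$$\sup_{x\le\delta}|p(x)-e(m)|\to0.\tag{22}$$

*The mean length.* Here $h=0$. Averaging over the pilot sample, $\mathbb E(\widehat\tau\wedge\ell)\le m+o(1)$, and hence $\mathbb P(\widehat\tau>\ell)\le C/\ell$. Apply (11) with $q<\beta$, and then Hölder's inequality. The expected number of further observations per individual is at most
$$CRM\,\mathbb E[x^{-q}\mathbf 1(\widehat\tau>\ell)]\le CRM\,\ell^{-c}\to0 .$$
Thus $\limsup m_N\le m$.

*The limit law.* Condition on a pilot outcome in $\Omega_N$. All estimates below are uniform over such outcomes. Put $\beta_h:=\beta+h/\sqrt k$ and redefine $\chi:=\varphi-\beta_h\psi$. On $(0,\delta)$, the law $G_h$ has density
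$$\kappa_N\beta_h\delta^\beta(x/\delta)^{\beta_h}x^{-1}(1+O(\delta^\nu)),\qquad\kappa_N\to\kappa,$$
so (15) remains valid.

By (16), (22) and $e(m)>0$, the functions $\chi/p$ and $\psi/p$ have Lipschitz constants $O(\ell/\delta+\ell^5)=O(\ell/\delta)$. So (12) and (13) apply conditionally on $\widehat\tau>\ell$. Since $D_i=0$ otherwise, (14) holds for these two functions.

For $i>N_0$ the pairs $(x_i,W_i)$ are i.i.d., and for $x<\delta$
$$\mathbb E[W_i\mid x_i=x]=p(x),\qquad \mathbb E[W_i^2\mid x_i=x]=p(x)(1+O(2^{-M})),\qquad \mathbb E[W_i^3\mid x_i=x]\le C .$$
By (14), (15) and Chebyshev's inequality, the denominator of $\beta_N^*$ is $(\kappa k/\beta)(1+o_p(1))$. By (15) and (22), the variables $\xi_i:=W_i\chi(x_i)/p(x_i)$ satisfy
$$N\mathbb E\xi_i=o(\sqrt k),\qquad N\mathbb E\xi_i^2\sim\frac{\kappa k}{e(m)},\qquad N\mathbb E|\xi_i|^3=O(k).$$
Lyapunov's theorem and (14) give
$$\sqrt k\,(\beta_N^*-\beta_h)=\frac{\beta}{\kappa\sqrt k}\sum_{i>N_0}\xi_i+o_p(1)\to_d\mathcal N\Big(0,\frac{\beta^2}{\kappa\,e(m)}\Big).$$
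Since $\sqrt k(\beta_h-\beta)=h$ and $\mathbb P(\Omega_N)\to1$, the result follows. ∎
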